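\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mydef}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\begin{center}\huge{Observing Actions in Finite Crowds: Selection by Deviation Losses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract:} In Grafenhofer and Kuhle's coordination game, precise private signals over actions give a continuum of agents many equilibria. We show that in a finite crowd these signals select an outcome, which generally differs from the global games outcome. We assume a uniform prior, symmetric strategies, symmetric and strictly log-concave noise in the signal over actions, and tail conditions that normal and logistic errors satisfy. Let the crowd be large, the action noise small, and the noise over the fundamental small enough given the action noise. Then, at fundamentals away from ties, every equilibrium coordinates on the action whose unanimous profile is more costly to leave alone. If one action is more visible than the other, visibility decides instead. When agents in the regime change game observe only the distance to the tipping point, equilibrium is exactly unique for every crowd size and every precision, and we compute the limiting threshold.}

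\medskip
\noindent\emph{The crowd, suddenly there where there was nothing before, is a mysterious and universal phenomenon.}\footnote{Elias Canetti, \emph{Crowds and Power}.}

\section{Introduction}

The theory of global games predicts when a run or a revolt takes place. If agents observe the fundamental with small private errors, they play the Laplacian action, which is the best response to a uniform belief over the share of attackers (Carlsson and van Damme, 1993a; Morris and Shin, 1998, 2003). The agents of this theory never see the crowd that they consider joining.

Grafenhofer and Kuhle (2019, 2021) let them see it. Each agent receives a second private signal, over the size of the attack itself. This signal adds private information, which should favor uniqueness. It also lets a run feed on itself, which should favor multiplicity. They find a continuum of equilibria once the signal is precise. The theory then seems to lose its prediction in just those applications where people watch each other most closely.

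We show that a prediction returns when the number of agents is finite. With a continuum of agents, a given strategy can reproduce several attack sizes at the same fundamental, and the model leaves open which of them occurs. With finitely many agents, exactly one distribution of actions is consistent with the strategy. This does not yet pin down the strategy. Agents interpret their signals in the light of that distribution, so strategies determine information, and the usual argument by iterated dominance is not available.

Our main result, Proposition \ref{main}, concerns general binary coordination games with dominance regions. Let $u(a,\theta)$ be the gain from attacking when a share $a$ of the others attack, and suppose for now that $u$ is continuous. In every symmetric equilibrium, nearly everyone attacks if
\begin{equation}\label{crit}
u(1,\theta)>-u(0,\theta),
\end{equation}
and nearly no one attacks if the inequality is reversed. The left side is the loss from staying home when all others attack. The right side is the loss from attacking alone. This is a limit result: the crowd is large, the action noise is small, and the noise over the fundamental is small enough given the action noise. No relation between the size of the crowd and the noise levels is needed. We assume a uniform prior and symmetric, strictly log-concave action noise. Subject to tail conditions, the shapes of the two noise distributions do not matter.

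The reason for \eqref{crit} is that a large crowd of attentive agents is almost never divided. An agent who sees about half of the others attack concludes that her signal is wrong, and that either nearly all or nearly none of them are attacking. Only the payoffs at these two extremes enter her decision. They tilt her behavior slightly, and the tilts of many agents determine which extreme prevails.

Two further results complete the picture. Under the same assumptions and limits, if the signal makes one action more visible than the other, that action prevails wherever unanimity on it is a strict equilibrium (Proposition \ref{visible}). In Grafenhofer and Kuhle's one-signal model, where agents observe the distance to the tipping point with symmetric, strictly log-concave noise, no limit is needed. There is exactly one symmetric equilibrium for every crowd size and every precision (Proposition \ref{unique}). Their critical precision, which is $2\pi$ for normal errors, then marks the point at which the attack of a large crowd starts to jump (Proposition \ref{limit}).

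\emph{Interpretation:} Think of the queue in front of a bank. From time to time one depositor takes a fresh look at the bank and at the queue, and joins or leaves. Our distribution of actions is the steady state of this process, and depositors use it as their prior. The results say when a regime gains from hiding its protests. In the one-signal model with a large crowd, concealment helps the regime if protest is cheap and hurts it if protest is costly.

\emph{Related literature:} The payoffs of the regime change game, both signal structures, and the steady-state reading of equilibrium are taken from Grafenhofer and Kuhle (2019, 2021). Signals over equilibrium actions also appear in Rubinstein and Wolinsky (1994), Minelli and Polemarchakis (2003), and Angeletos and Werning (2006). Kuhle (2026) obtains the payoff-dominant outcome in a two-player stag hunt where players observe preparations, can veto their execution, and tremble. Frankel and Pauzner (2000) obtain uniqueness with perfectly observed actions from aggregate shocks and frictions.

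We describe a joint distribution of actions through its conditional distributions, as in Besag (1974) and F\"ollmer (1974). The idea that a stationary distribution selects among steady states is that of stochastic stability (Kandori, Mailath and Rob, 1993; Young, 1993; Blume, 1993). Its concentration on the maximum of a potential is standard; see Blume and Durlauf (2003) and Sandholm (2010). In that work the error rates are primitives, and Bergin and Lipman (1996) show that they can be chosen to select any strict equilibrium. Our agents are Bayesian, and their error rates are determined in equilibrium together with the stationary distribution. From global games we borrow contagion from a dominance region, uniform rank beliefs, and translation invariance (Morris and Shin, 2003; Frankel, Morris and Pauzner, 2003).

Criterion \eqref{crit} itself is old. It is the comparison of unilateral deviation losses, which Harsanyi and Selten (1988) use for $2\times2$ games and G\"uth (1992) proposes more generally. Carlsson and van Damme (1993b) and Kim (1996) show that selection theories which agree for two players disagree for more. In particular, global games do not select by \eqref{crit}. Under adaptive play, the payoffs of nearly evenly divided crowds matter (Maruta and Okada, 2007). Our contribution is to derive \eqref{crit} from Bayesian equilibrium with observed actions.

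\emph{Organization:} Section \ref{model} describes payoffs. Section \ref{info} defines equilibrium and states the selection results. Section \ref{tipping} solves the one-signal model, and Section \ref{discussion} discusses the scope of the findings. The longer proofs are in the appendices.

\section{A finite coordination game with dominance regions}\label{model}

There are $N=n+1\geq2$ agents. Agent $i$ attacks, $a_i=1$, or abstains, $a_i=0$. We write $A=\frac1N\sum_ja_j$ for the size of the attack and $A_{-i}=\frac1n\sum_{j\neq i}a_j$ for the share of the others who attack. Abstaining pays zero. Attacking pays $u(A_{-i},\theta)$, where the fundamental $\theta$ has the improper uniform prior on $\R$.

\begin{assumption}\label{A1}
The function $u:[0,1]\times\R\to[-1,1]$ is Borel, nondecreasing in $a$, and nonincreasing in $\theta$. We have $u(0,\theta)>0$ for some $\theta$ and $u(1,\theta)<0$ for some $\theta$. There is a continuous tipping point $\tau:\R\to[0,1]$ such that $u(a,\theta)<0$ for $a<\tau(\theta)$ and $u(a,\theta)>0$ for $a>\tau(\theta)$.
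\end{assumption}

It follows that $\tau$ is nondecreasing, equals $0$ for low $\theta$, and equals $1$ for high $\theta$. In particular, it is uniformly continuous. We write $u(0^+,\theta)$ and $u(1^-,\theta)$ for the one-sided limits in $a$. The leading example is the regime change game,
\begin{equation}\label{regime}
u(a,\theta)=\one\{a>\theta\}-c,\qquad c\in(0,1).
\end{equation}
Its coordination region is $0<\theta<1$, and its global games threshold is $1-c$.

\section{Information and Equilibrium}\label{info}

Agent $i$ observes
\begin{equation}\label{signals}
x_i=\theta+\sigma_x\epsilon^x_i,\qquad y_i=m(A_{-i})+\sigma_y\epsilon^y_i .
\end{equation}
Her two errors have densities $f$ and $g$. They are independent of each other and of $(\theta,a_{-i})$. Grafenhofer and Kuhle's signal is the case $m(a)=a$.

\begin{assumption}\label{A2}
\begin{enumerate}
\item The density $f$ is positive. There is a $C_f>0$ such that $\inf_{|z|\leq4r}f(z)\geq P(|\epsilon^x|>r)^{C_f}$ for all large $r$.
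\item The density $g$ is positive and symmetric. The function $\psi_1=\log g(0)-\log g$ is strictly convex and continuously differentiable, and $\psi_1(2r)/\psi_1(r)$ is bounded as $r\to\infty$.
\item The function $m$ is an increasing Lipschitz bijection of $[0,1]$.
\end{enumerate}
\end{assumption}

Normal and logistic errors satisfy parts 1 and 2. The density $f$ need not be symmetric.

Throughout, all agents use the same strategy. This is a Borel function $s:\R^2\to[0,1]$ that gives the probability of attacking. If the fundamental is $\theta$ and $k$ others attack, an agent attacks with probability
\[
p_\theta(k)=E\,s\big(\theta+\sigma_x\epsilon^x,\;m(k/n)+\sigma_y\epsilon^y\big).
\]
We put $q_\theta(k)=1-p_\theta(k)$. Since every agent responds to what the others actually do, the distribution of actions must satisfy
\begin{equation}\label{consistent}
P(a_i=1\mid\theta,a_{-i})=p_\theta(nA_{-i})\qquad\text{for all }i.
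\end{equation}
This is the finite counterpart of the continuum's condition that the attack reproduces itself. Unlike that condition, it has a single solution.

\begin{lemma}\label{gibbs}
For every $s$ and $\theta$, exactly one distribution on $\{0,1\}^N$ satisfies \eqref{consistent}. Under it, the number of others who attack has distribution
\begin{equation}\label{mu}
\mu_\theta(k)\;\propto\;\binom nk\prod_{0\leq j<k}p_\theta(j)\prod_{k<j\leq n}q_\theta(j).
\end{equation}
\end{lemma}
\begin{proof}
The errors have positive densities. Hence the numbers $p_\theta(k)$ are all $0$, all $1$, or all in $(0,1)$. The first two cases are immediate. In the third, \eqref{consistent} says that switching one agent from $0$ to $1$, while $k$ others attack, multiplies the probability of the profile by $p_\theta(k)/q_\theta(k)$. This holds if and only if a profile with $l$ attackers has probability proportional to $\prod_{j<l}p_\theta(j)/q_\theta(j)$. Summing over $a_i$ gives \eqref{mu}.
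\end{proof}

The identities in this proof are the detailed balance equations of the process in which a randomly chosen agent draws new signals and revises her action. The distribution is therefore also the steady state of the queue. The expected gain from attacking has the sign of
\[
W(x,y)=\int\sum_{k=0}^n\mu_\theta(k)\,u\Big(\frac kn,\theta\Big)\,f\Big(\frac{x-\theta}{\sigma_x}\Big)\,g\Big(\frac{y-m(k/n)}{\sigma_y}\Big)\,d\theta .
\]

\begin{mydef}[Equilibrium]
A strategy $s$ is an equilibrium if $s=1$ wherever $W>0$ and $s=0$ wherever $W<0$, where $W$ is computed from the distributions \eqref{mu} that $s$ induces.
\end{mydef}

We do not require strategies to be monotone or to take a threshold form.

\begin{prop}\label{exist}
Under Assumptions \ref{A1} and \ref{A2}, an equilibrium exists for all $N\geq2$ and $\sigma_x,\sigma_y>0$.
\end{prop}
\begin{proof}
The strategies form a convex subset of $L^\infty(\R^2)$ that is compact and metrizable in the weak$^*$ topology. Each $p_\theta(k)$ is continuous in $s$. So is $\mu_\theta$, because the normalizing constant in \eqref{mu} is positive for every $s$. Write $W_s$ for the function $W$ induced by $s$, and fix a positive integrable weight $\varphi$ on $\R^2$. By dominated convergence, $s\mapsto W_s\varphi$ is continuous into $L^1$. Hence $(s',s)\mapsto\int s'W_s\varphi$ is jointly continuous, and it is linear in $s'$. Its maximizers in $s'$ form a correspondence with closed graph and nonempty convex values. The Kakutani--Fan--Glicksberg theorem gives a fixed point, which is an equilibrium after a change on a null set.
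\end{proof}

\subsection{Precise Signals}

\begin{mydef}[Selection]\label{sel}
Attacking is \emph{selected below $t$} if for every $\beta>0$ there are numbers $\bar N$, $\bar\sigma_y>0$ and a positive function $\bar\sigma_x(\cdot)$ with the following property. Whenever
\[
N\geq\bar N,\qquad\sigma_y<\bar\sigma_y,\qquad\sigma_x<\bar\sigma_x(\sigma_y),
\]
every equilibrium satisfies $P(A\geq1-\beta\mid\theta)\geq1-\beta$ for all $\theta\leq t-\beta$. Abstaining is \emph{selected above $t$} if the same holds with $P(A\leq\beta\mid\theta)\geq1-\beta$ for all $\theta\geq t+\beta$.
\end{mydef}

The noise bounds do not depend on $N$, so the crowd may be arbitrarily large at fixed noise levels. The conditions for multiplicity in Grafenhofer and Kuhle (2019, Proposition 2) do not depend on the scale $\sigma_x$, and for normal errors they hold when $\sigma_y$ is small. Definition \ref{sel} thus concerns noise levels at which they find a continuum of equilibria.

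\begin{prop}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $m(a)+m(1-a)=1$ for all $a$, as is the case for $m(a)=a$.
\begin{enumerate}
\item If $u(0,t)+u(1^-,t)>0$, then attacking is selected below $t$.
\item If $u(0^+,t)+u(1,t)<0$, then abstaining is selected above $t$.
\end{enumerate}
In particular, if $u$ is continuous and $u(0,\theta)+u(1,\theta)$ has a single zero, this zero is the limiting threshold of all equilibria.
\end{prop}
\begin{proof}See Appendix \ref{appA}.\end{proof}

The proof uses two contagion arguments. The first shows that the crowd is \emph{polarized}: it is almost surely close to unanimous, on one action or the other. Polarization spreads from each fundamental to its neighbors, whichever action prevails there.

The second argument moves the threshold. Suppose that attacking prevails at all fundamentals up to $\theta_0$. An agent's log-odds $\ell$ on the event $\theta\leq\theta_0$ are symmetric around zero at $\theta_0$, for any $f$. Since the crowd is polarized, she attacks, roughly, whenever
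\[
\log\frac{g((y_i-1)/\sigma_y)}{g(y_i/\sigma_y)}+\ell+\log\frac{u(1,\theta_0)}{-u(0,\theta_0)}>0 .
\]
The first two terms treat the two actions alike. Under \eqref{crit} the last term is positive, so agents join a small attack more readily than they leave a large one. Formula \eqref{mu} multiplies about $n$ such comparisons. Attacking therefore also prevails slightly beyond $\theta_0$.

\begin{example}
Let $u(a,\theta)$ be proportional to $a^\alpha-\theta$ with $\alpha>0$, where $\theta$ is truncated outside $[-1,2]$. The Laplacian threshold is $1/(1+\alpha)$. Proposition \ref{main} gives the threshold $1/2$ for every $\alpha$. The two agree in the linear case, where both express risk dominance.

In the regime change game \eqref{regime}, we have $u(0,\theta)+u(1,\theta)=1-2c$ on the whole coordination region. The threshold is $1$ if $c<1/2$ and $0$ if $c>1/2$. Cheap attacks succeed whenever they can, and costly attacks occur only when they are dominant.
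\end{example}

\subsection{Unequal Visibility}

The condition on $m$ in Proposition \ref{main} says that a group of attackers in a quiet crowd is as easy to see as a group of abstainers in a running crowd. A one-sided failure of this condition overrides the deviation losses.

\begin{prop}\label{visible}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item If $m(a)+m(1-a)\geq1$ for all $a$, with strict inequality for some $a$, then attacking is selected below every $t$ with $u(1^-,t)>0$.
\item If $m(a)+m(1-a)\leq1$ for all $a$, with strict inequality for some $a$, then abstaining is selected above every $t$ with $u(0^+,t)<0$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{appA}.\end{proof}

Part 1 covers strictly concave $m$, for which the first few attackers stand out. Part 2 covers strictly convex $m$, and it bears on Grafenhofer and Kuhle's remark that banks build large lobbies to hide their queues. In the limit of Definition \ref{sel}, any strictly convex distortion, however slight, moves the threshold of the game \eqref{regime} to $0$, whatever the cost $c$.

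\section{Information over the Tipping Point}\label{tipping}

We now turn to Grafenhofer and Kuhle's second model. Payoffs are given by \eqref{regime}, and agent $i$ observes only
\[
z_i=A_{-i}-\theta+\sigma_z\epsilon_i .
\]
In this section, $G$ and $g$ denote the distribution function and the density of the scaled error $\sigma_z\epsilon_i$. We assume that $g$ is positive, symmetric and strictly log-concave. Strategies are functions of $z_i$. Lemma \ref{gibbs} and the definition of equilibrium carry over.

\begin{prop}\label{unique}
For every $N\geq2$, $\sigma_z>0$ and $c\in(0,1)$, there is exactly one equilibrium, up to the action at a single signal. In it, agents attack if $z_i$ exceeds a cutoff $z^*$ and abstain if $z_i<z^*$.
\end{prop}
\begin{proof}
We first show that best responses are cutoff rules, and then that only one cutoff is a best response to itself.

1.) Fix any strategy. The expected gain from attacking has the sign of
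\[
W(z)=\int\big(\one\{v>0\}-c\big)\,g(z-v)\,\Omega(v)\,dv,\qquad\Omega(v)=\sum_k\mu_{k/n-v}(k)\leq N.
\]
Here $v$ stands for $A_{-i}-\theta$. The function $\Omega$ has infinite integral over each half-line, because $\theta<0$ implies $v>0$ and $\theta>1$ implies $v<0$. The ratio $g(z-v)/g(z)$ is strictly increasing in $z$ for $v>0$ and strictly decreasing for $v<0$. Hence $W/g$ is strictly increasing.

For $z>0$, the contribution of $v>0$ to $W/g$ is at least $(1-c)\int_0^{2z}\Omega$, while that of $v<0$ is bounded. So $W(z)>0$ for large $z$. Likewise, $W(z)<0$ for very negative $z$. The best response is therefore the cutoff rule at the unique zero of $W$.

2.) Under the cutoff $z^*$ we have $p_\theta(k)=G(k/n-w)$, where $w=\theta+z^*$. Thus $\mu_\theta=\mu^w$ depends on $(\theta,z^*)$ only through $w$. Define a finite measure on $\R$ by
\begin{equation}\label{Pi}
\Pi_n(E)=\int\sum_k\mu^w(k)\,\one\{k/n-w\in E\}\,g(k/n-w)\,dw .
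\end{equation}
It has a positive density and does not depend on $z^*$. Since $k/n>\theta$ if and only if $k/n-w>-z^*$, the condition $W(z^*)=0$ reads
\begin{equation}\label{indiff}
\Pi_n\big((-z^*,\infty)\big)=c\,\Pi_n(\R).
\end{equation}
This equation has exactly one solution.
\end{proof}

\subsection{Large Crowds}

If $g(0)\leq1$, put $r_0=0$. Otherwise let $r_0$ be the positive solution of $G(r)=\frac12+r$. It is unique because $G$ is strictly concave on $[0,\infty)$. Define
\[
\omega(a)=\big(1-g(G^{-1}(a))\big)\,\one\{|a-\tfrac12|>r_0\},\qquad a\in(0,1).
\]
Put $\theta^*=1/2$ if $c=1/2$. Otherwise define $\theta^*$ by
\begin{equation}\label{thetastar}
\int_{\theta^*}^1\omega(a)\,da=c\int_0^1\omega(a)\,da .
\end{equation}
Finally, let $r^*=G^{-1}(\theta^*)$.

\begin{prop}\label{limit}
Fix $\sigma_z$, and let $N\to\infty$ along the equilibria of Proposition \ref{unique}.
\begin{enumerate}
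\item The probability $P(A_{-i}>\theta\mid\theta)$ tends to $1$ for $\theta<\theta^*$ and to $0$ for $\theta>\theta^*$.
\item At each $\theta\neq\frac12+r^*$, the attack converges in probability to $G(r)$, where $r$ is the unique solution of $G(r)-r=\theta-r^*$ with $|r|>r_0$. The limit is continuous in $\theta$ if $g(0)\leq1$. Otherwise it has one jump, of size $2r_0$.
\item If $c<1/2$, then $\theta^*$ is nonincreasing in $\sigma_z$, with limit $1-c$ as $\sigma_z\to\infty$ and limit $1$ as $\sigma_z\to0$. If $c>1/2$, it is nondecreasing in $\sigma_z$, with limits $1-c$ and $0$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{appB}.\end{proof}

Up to normalization, $\omega$ is the marginal agent's belief over the size of the attack. It approaches the uniform belief of global games as the noise grows. It moves toward the two unanimous profiles as the noise vanishes. Precision thus carries the threshold monotonically from the Laplacian one to that of Proposition \ref{main}.

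\subsection{Normally Distributed Errors}

For normal errors with precision $\alpha_z=1/\sigma_z^2$, the condition $g(0)>1$ reads $\alpha_z>2\pi$. This is the range in which Grafenhofer and Kuhle (2021, Proposition 2) find multiple equilibria. For $c<1/2$, equation \eqref{thetastar} becomes $\theta^*=\Phi(\sqrt{\alpha_z}\,r^*)$ with $\Psi(r^*)=2c\,\Psi(r_0)$ and $r^*>r_0$, where
\[
\Psi(r)=\Phi(-\sqrt{\alpha_z}\,r)-\frac{\sqrt{\alpha_z}}{2\sqrt\pi}\,\Phi(-\sqrt{2\alpha_z}\,r).
\]
If $\alpha_z>2\pi$, the attack collapses at $\frac12+r^*$, which exceeds $\theta^*$. Between these two fundamentals, a majority attacks and fails.

\section{Discussion}\label{discussion}

A passer-by sees a half-full street in front of her bank. In the continuum model, what she should conclude depends on which of many equilibria is played. In a large finite crowd with precise signals, she knows that streets are almost never half full. She weighs the cost of missing a run against the cost of running alone, and this comparison determines when runs occur.

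The results have limits. They concern symmetric strategies and a uniform prior. In the two-signal model we prove that all equilibria have the same limiting outcome, with the noise over the fundamental vanishing first. We do not claim that equilibrium is exactly unique at fixed noise levels, nor do we treat other orders of limits. In the queue interpretation, signals are drawn afresh at each revision, and the steady state describes the long run. As with stochastic stability, a large crowd may stay near another configuration for a long time. The continuum model may then be the better description of short horizons.

\appendix

\section{Proof of Propositions \ref{main} and \ref{visible}}\label{appA}

Exchanging the two actions, and replacing $\theta$ by $-\theta$, replaces $u(a,\theta)$ by $-u(1-a,-\theta)$, $m(a)$ by $1-m(1-a)$, and $f(z)$ by $f(-z)$. This reflection preserves both assumptions. It therefore suffices to prove part 1 of each proposition.

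We measure the attack by $B=m(A_{-i})$, which takes the values $b_k=m(k/n)$. From now on $u$ and $\tau$ refer to this scale, on which Assumption \ref{A1} still holds. Let $L\geq1$ be a Lipschitz constant of $m$. We write
\begin{gather*}
\sigma=\sigma_y,\qquad\epsilon=\epsilon^x,\qquad\eta=\sigma\epsilon^y,\qquad\bar G(r)=P(\eta>r),\\
\psi(r)=\psi_1(r/\sigma),\qquad\lambda=\psi(1).
\end{gather*}
Note that $\lambda\to\infty$ as $\sigma\to0$. After a positive rescaling,
\[
W(x,y)=E\big[u(B,\theta)\,e^{-\psi(y-B)}\mid x\big],
\]
where $\theta=x-\sigma_x\epsilon$ and $B$ is drawn according to $\mu_\theta$. When the state $\theta$ is clear, we write $p_j$, $q_j$ and $\mu(k)$.

A statement holds \emph{eventually} if there are $\bar n$, $\bar\sigma$ and $\bar\sigma_x(\cdot)$ such that it holds, for all equilibria and all states concerned, whenever $n\geq\bar n$, $\sigma<\bar\sigma$ and $\sigma_x<\bar\sigma_x(\sigma)$. Constants never depend on $n$, $\sigma$, $\sigma_x$ or the equilibrium.

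We begin with the properties of the noise. Define
\[
\Lambda(y)=\psi(y)-\psi(y-1),\qquad Q_b(v)=P\big(\Lambda(b+\eta)+v>0\big),\quad b\in[0,1].
\]
The log-likelihood ratio $\Lambda$ is strictly increasing, and $\Lambda(1-y)=-\Lambda(y)$. Thus $Q_b(0)=\bar G(\frac12-b)\geq\bar G(\frac12)$.

\begin{lemma}\label{noise}
The following statements hold for all small $\sigma$.
\begin{enumerate}
\item For each $d>0$ there is a constant $\kappa_d>0$ with $\psi(d)\geq\kappa_d\lambda$. There is a constant $K\geq1$ such that $\psi$ is $K\lambda$-Lipschitz on $[-2,2]$.
\item For $d,r\geq0$ we have $\psi(d+r)\geq\psi(d)+\psi(r)$ and $\bar G(d+r)\leq e^{-\psi(r)}\bar G(d)$. In particular, $P(|\eta|>r)\leq e^{-\psi(r)}$.
\item There is a constant $C$ such that $Q_b(v)\leq Ce^{3v/4}Q_b(0)$ for all $v\geq0$ and $b\in[0,1]$.
\item Fix $\gamma>0$ and $T$. There is a constant $\nu>0$, independent of $T$, such that $Q_b(\ell+\gamma)\geq e^{\nu}Q_b(\ell-\gamma)$ for $|\ell|\leq T$ and $b\leq1/4$.
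\end{enumerate}
\end{lemma}
\begin{proof}
1. Both claims follow from the bound on $\psi_1(2r)/\psi_1(r)$. For the second, note that $\psi'(2)\leq\psi(4)/2$.

2. A convex function with $\psi(0)=0$ is superadditive on $[0,\infty)$. Integrating gives the bound on $\bar G$. Convexity also gives $\psi(d+r)-\psi(d)\geq r\psi(d)/d$ for $d>0$, and hence
\begin{equation}\label{hazard}
\bar G(d+r)\leq e^{-r\psi(d)/d}\,\bar G(d).
\end{equation}

3. We have $Q_b(v)=\bar G(Y-b)$ for a cutoff $Y\in[-\infty,\frac12]$ that depends only on $v$. Since $\bar G$ is log-concave, $Q_b(v)/Q_b(0)$ is largest at $b=0$. Put $y_0=\max\{Y,0\}$. Then $\bar G(Y)\leq2\bar G(y_0)$, and
\[
v\geq\psi(1-y_0)-\psi(y_0)\geq2\big(\psi(\tfrac12)-\psi(y_0)\big).
\]
With $\mathcal M(d)=\int_0^\infty e^{\psi(d)-\psi(d+r)}dr$, it follows that
\[
Q_0(v)/Q_0(0)\leq2e^{v/2}\,\mathcal M(y_0)/\mathcal M(\tfrac12).
\]
Part 1 gives $\mathcal M(\frac12)\geq1/(2K\lambda)$. If $y_0\geq\frac14$, then $\mathcal M(y_0)\leq1/(4\kappa_{1/4}\lambda)$, and we are done. If $y_0<\frac14$, then $\mathcal M(y_0)\leq\int_0^\infty e^{-\psi}\leq1$. In this case $v\geq\psi(\frac34)-\psi(\frac14)\geq\kappa_{1/2}\lambda$, so $\lambda$ is at most a constant times $e^{v/4}$.

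4. Since $\Lambda(\frac58)\geq\psi(\frac14)\to\infty$, the cutoffs for $\ell+\gamma$ and $\ell-\gamma$ lie in $[\frac38,\frac58]$. There $\Lambda$ is $2K\lambda$-Lipschitz, so the cutoffs differ by at least $\gamma/(K\lambda)$. Apply \eqref{hazard} with $d\geq\frac18$, where $\psi(d)/d\geq8\kappa_{1/8}\lambda$. This gives $\nu=8\kappa_{1/8}\gamma/K$.
\end{proof}

\subsection{Polarization}

Fix constants $M\geq1$ and $\delta\in(0,\frac18)$, and put $\hat B=\min\{B,1-B\}$. We call a state $\theta$ \emph{polarized} if
\begin{equation}\label{pol}
E\big[e^{M\lambda\hat B}\,\one\{\hat B>\lambda^{-2}\}\mid\theta\big]\leq\delta .
\end{equation}
The exponential weight ensures that a divided crowd remains unlikely after an intermediate signal. We also put
\[
H_0(\theta)=P(B\leq\lambda^{-2}\mid\theta),\qquad H_1(\theta)=P(B\geq1-\lambda^{-2}\mid\theta).
\]
At a polarized state, $H_0+H_1\geq1-\delta$.

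\begin{lemma}\label{criterion}
Fix $\kappa>0$ and $\alpha\in(0,1)$, and let $h=e^{-\kappa\lambda}$. Eventually, a state is polarized if
\[
p_j\geq p_i-2h\quad\text{for all }j\geq i,\qquad\text{and}\qquad q_j\leq2h\quad\text{for all }j\geq(1-\alpha)n .
\]
\end{lemma}
\begin{proof}
Let $\rho=h^{\alpha/2}$, and take $\sigma$ so small that $2h\leq\rho/2$ and $4\rho<1$. Let $k^*$ be the first index with $p_{k^*}>\rho$. For $k<k^*$, formula \eqref{mu} gives
\[
\mu(k)=\mu(0)\binom nk\prod_{j=0}^{k-1}\frac{p_j}{q_{j+1}}\leq\binom nk(2\rho)^k .
\]
For $k\geq k^*$, we have $p_j\geq\rho/2$ for all $j\geq k$. At least $\alpha(n-k)$ of the indices $k+1,\dots,n$ are at least $(1-\alpha)n$. Hence
\[
\mu(k)=\mu(n)\binom nk\prod_{j=k+1}^n\frac{q_j}{p_{j-1}}\leq\binom nk\Big(\frac{2(2h)^\alpha}{\rho}\Big)^{n-k}\leq\binom nk(4\rho)^{n-k}.
\]
In both cases $\mu(k)\leq\binom ni(4\rho)^i$, where $i=\min\{k,n-k\}$. Moreover, $\min\{b_k,1-b_k\}\leq Li/n$. If this minimum exceeds $\lambda^{-2}$, then $i\geq1$ and $\binom ni\leq(3n/i)^i\leq(3L\lambda^2)^i$. The left side of \eqref{pol} is therefore at most
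\[
2\sum_{i\geq1}\big(12L\lambda^2\rho\,e^{ML\lambda/n}\big)^i .
\]
For $n\geq4ML/(\kappa\alpha)$, we have $\rho e^{ML\lambda/n}\leq e^{-\kappa\alpha\lambda/4}$. So the sum tends to zero as $\sigma\to0$, uniformly in such $n$.
\end{proof}

The next lemma shows that a state is polarized if a unanimous attack is common at nearby states. It makes no assumption on what happens elsewhere.

\begin{lemma}\label{spread}
Let $\zeta\in(0,1)$ and $u(1-\zeta,t)>0$. Put $\kappa=\kappa_{\zeta/8}/(C_f+1)$ and $h=e^{-\kappa\lambda}$, and define $R$ by $P(|\epsilon|>R)=h$. Fix $\beta_1>0$. Eventually, a state $\theta'\leq t-\beta_1$ is polarized if
\begin{equation}\label{anchor}
\int_{|\theta-\theta'|\leq3R\sigma_x}H_1(\theta)\,d\theta\geq\frac{\sigma_x}4 .
\end{equation}
\end{lemma}
\begin{proof}
The radius $R$ depends only on $\sigma$, and $R\to\infty$ as $\sigma\to0$. Eventually $3R\sigma_x<\beta_1$. Consider an agent with $|x-\theta'|\leq R\sigma_x$. By \eqref{anchor} and Assumption \ref{A2}, given $x$ she assigns probability at least $h^{C_f}/4$ to the event
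\[
\mathcal E=\{\theta\leq t,\ B\geq1-\lambda^{-2}\}.
\]
On $\mathcal E$, the payoff is at least $u_+:=u(1-\zeta,t)$, and $B-\tau(\theta)\geq\zeta/2$.

\emph{She attacks if $y\in[1-\zeta/4,2]$.} Put $d=|y-1|$. On $\mathcal E$ we have $e^{-\psi(y-B)}\geq e^{-\psi(d)}/2$. If $\theta\leq t$ and the payoff is negative, then $B<1-\zeta$ and $|y-B|\geq d+\zeta/2$. In that case $e^{-\psi(y-B)}\leq h^{C_f+1}e^{-\psi(d)}$ by Lemma \ref{noise}. Hence
\[
e^{\psi(d)}W(x,y)\geq\tfrac18u_+h^{C_f}-h^{C_f+1}-e^{\lambda}P(\theta>t\mid x).
\]
Since $x\leq t-\beta_1/2$, the right side is eventually positive.

\emph{Her action is nondecreasing in $y$ on $[-1,2]$.} The derivative of $e^{\psi(y-\tau(x))}W(x,y)$ with respect to $y$ is
\[
E\Big[u(B,\theta)\,e^{\psi(y-\tau(x))-\psi(y-B)}\big(\psi'(y-\tau(x))-\psi'(y-B)\big)\,\Big|\,x\Big].
\]
Replace $\psi'(y-\tau(x))$ by $\psi'(y-\tau(\theta))$. For fixed $\sigma$, the resulting error tends to zero as $\sigma_x\to0$, because $\tau$ is uniformly continuous and $\psi'$ is continuous. This convergence is uniform in $x$, $y\in[-1,2]$, $n$ and the equilibrium.

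After the replacement, the difference of the two derivatives has the sign of $B-\tau(\theta)$. By Assumption \ref{A1}, the integrand is therefore nonnegative. On $\mathcal E$ it is bounded below by a positive number that depends only on $\sigma$ and the constants, since $\psi'$ is continuous and strictly increasing. So the derivative is eventually positive, and $W(x,\cdot)$ crosses zero at most once on $[-1,2]$, from below.

At the state $\theta'$, the event $|x-\theta'|>R\sigma_x$ has probability $h$. Also, $P(|\eta|>1)\leq P(|\eta|>\zeta/8)\leq h$. The second claim thus gives $p_j\geq p_i-2h$ for $j\geq i$. The first gives $q_j\leq2h$ whenever $b_j\geq1-\zeta/8$. Lemma \ref{criterion} applies with $\alpha=\zeta/(8L)$.
\end{proof}

By reflection, the lemma has a mirror image. If $u(\zeta',t')<0$ for some $\zeta'\in(0,1)$, then eventually a state $\theta'\geq t'+\beta_1$ is polarized whenever \eqref{anchor} holds with $H_0$ in place of $H_1$, and with another radius $R'\to\infty$ in place of $R$.

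\subsection{Iteration}

Fix $t$ as in part 1 of either proposition, and fix $\beta>0$. We speak of the \emph{symmetric case} for Proposition \ref{main} and of the \emph{asymmetric case} for Proposition \ref{visible}. We choose the constants in the following order.

\begin{itemize}
\item Choose $\zeta\in(0,1)$ with $u_+:=u(1-\zeta,t)>0$, and put $u_-=\max\{-u(0,t),u_+/2\}$. In the symmetric case we can choose $\zeta$ such that $u_+>u_-$. Choose $\gamma<\log(u_+/u_-)$, with $\gamma>0$ in the symmetric case.
\item Choose $T\geq|\gamma|+2$ large, and then $\delta<\min\{\beta/2,1/8\}$ small, as required in Steps 3 and 4. Put $M=K/\zeta$.
\item Let $\kappa$, $h$ and $R$ be as in Lemma \ref{spread}. Put $\tau_0=\min\{\kappa/(8K),1/2\}$, so that $e^{K\lambda\tau_0}\leq h^{-1/8}$. Choose $t'$ with $\tau(t')=\tau_0/2$. Then $u(\tau_0/4,t')<0$.
\item Choose $\beta_1\in(0,\beta/3]$ such that $\tau$ varies by at most $\tau_0/2$ on intervals of length $3\beta_1$.
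\end{itemize}

Call a state \emph{high} if it is polarized and $H_0(\theta)\leq\delta$. Then $H_1(\theta)\geq1-2\delta$. Since $m^{-1}$ is continuous and $|A-A_{-i}|\leq1/N$, it suffices to show that eventually all states $\theta\leq t-\beta$ are high. We will use the following consequence of \eqref{mu}, valid for $k<n/2$ whenever all $p_j$ are positive:
\begin{equation}\label{pairing}
\mu(k)=\mu(n-k)\prod_{j=k}^{n-k-1}\frac{q_{n-j}}{p_j}.
\end{equation}

\medskip\noindent\textbf{Step 1: Very low states are high.} Choose $\underline\theta$ with $u(0,\underline\theta)>0$. For $x\leq\underline\theta-1$ and $y\in[-1,2]$, eventually
\[
W(x,y)\geq\tfrac12u(0,\underline\theta)e^{-\psi(2)}-P(\sigma_x|\epsilon|>1)>0 .
\]
So at every $\theta\leq\underline\theta-2$ we eventually have $q_j\leq2e^{-\lambda}$ for all $j$. These states are polarized by Lemma \ref{criterion}. For small $\sigma$, the inequality $b_k\leq\lambda^{-2}$ implies $k<n/4$. Then \eqref{pairing} gives $\mu(k)\leq2^{-n/2}\mu(n-k)$, and hence $H_0\leq2^{-n/2}\leq\delta$.

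\medskip
In the remaining steps we suppose that all states $\theta\leq\theta_0$ are high, for some $\theta_0\leq t-\beta$. We show that all states up to $\theta_0+r\sigma_x$ are high, where $r>0$ depends only on $\sigma$ and the constants. All bounds are uniform in $\theta_0$, so finitely many repetitions complete the proof.

\medskip\noindent\textbf{Step 2: Polarization runs ahead of $\theta_0$.} We claim that, eventually:
\begin{enumerate}
\item[(a)] every state $\theta\leq\theta_0+2R\sigma_x$ is polarized;
\item[(b)] every state $\theta\leq\theta_0+2\beta_1$ is polarized or satisfies $\tau(\theta)\leq\tau_0$.
\end{enumerate}
Claim (a) follows from Lemma \ref{spread}, because $H_1\geq1-2\delta$ on $[\theta_0-\sigma_x,\theta_0]$.

Claim (b) is immediate if $\tau(\theta_0+2\beta_1)\leq\tau_0$. Otherwise $\tau(\theta_0-\beta_1)>\tau(t')$, so that
\[
[\theta_0,\theta_0+2\beta_1]\subset[t'+\beta_1,\,t-\beta_1].
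\]
Suppose that all states up to some $\theta_1\in[\theta_0,\theta_0+2\beta_1]$ are polarized. Then $H_0$ or $H_1$ has integral at least $\sigma_x/4$ over $[\theta_1-\sigma_x,\theta_1]$. By Lemma \ref{spread} or its mirror image, all states up to $\min\{\theta_1+\sigma_x,\theta_0+2\beta_1\}$ are polarized. Repeating this argument proves (b).

\medskip\noindent\textbf{Step 3: A bound on best responses.} Consider an agent with $x=\theta_0+\sigma_x\xi$, where $|x-\theta_0|\leq\beta_1$, and with $y\in[-1,2]$. Let
\[
U=P(\theta\leq\theta_0\mid x)=P(\epsilon\geq\xi),\qquad\ell=\logit U=\log\frac U{1-U}.
\]
We bound the contribution of each state to $e^{\psi(y)}W(x,y)$ from below, using the Lipschitz bound of Lemma \ref{noise}. At a polarized state $\theta\leq t$:
\begin{itemize}
\item the event $B\geq1-\lambda^{-2}$ contributes at least $u_+e^{-K/\lambda}H_1(\theta)e^{\Lambda(y)}$;
\item the event $B\leq\lambda^{-2}$ contributes at least $-u_-e^{K/\lambda}(1-H_1(\theta))$;
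\item the event $\lambda^{-2}<B\leq1-\zeta$ contributes at least $-\delta$ by \eqref{pol}, because there $B\leq\hat B/\zeta$ and $\hat B>\lambda^{-2}$;
\item all other values of $B$ have positive payoffs.
\end{itemize}
At an unpolarized state $\theta\leq\theta_0+2\beta_1$, a negative payoff requires $B\leq\tau_0$, by (b). Such a state contributes at least $-e^{K\lambda\tau_0}\geq-h^{-1/8}$. By (a), these states have posterior probability at most $Z=P(\epsilon<\xi-2R)$. Finally, the states above $\theta_0+2\beta_1$ together contribute at least $-e^{K\lambda}P(\sigma_x|\epsilon|>\beta_1)$, which eventually exceeds $-\delta$.

Since $H_1\geq1-2\delta$ below $\theta_0$, we obtain
\begin{equation}\label{Wbound}
e^{\psi(y)}W(x,y)\geq u_+e^{-K/\lambda}(1-2\delta)\,Ue^{\Lambda(y)}-u_-e^{K/\lambda}(1-U)-6\delta-h^{-1/8}Z .
\end{equation}
If $\xi\leq R$, then $Z\leq h$, and $h^{-1/8}Z$ is eventually at most $\delta$. If $\xi>R$, then $U\leq h$ and $h^{-1/8}Z\leq U^{-1/8}$. For small $\sigma$, this second case requires $\ell<-T$.

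It follows that the agent attacks whenever $\Lambda(y)+S(\ell)>0$, where
\[
S(\ell)=\begin{cases}0&\ell>T,\\ \ell+\gamma&|\ell|\leq T,\\ \frac98\ell-\log(32/u_+)\quad&\ell<-T.\end{cases}
\]
For $|\ell|\leq T$, this follows from \eqref{Wbound} and $\gamma<\log(u_+/u_-)$, provided that $\delta$ is small given $T$ and that $\sigma$ is small. For $\ell>T$, the bound on $W$ is at least as large as at $\ell=T$, and $T+\gamma\geq0$. For $\ell<-T$, the negative terms in \eqref{Wbound} sum to at most $4U^{-1/8}$ in absolute value. The positive term is at least $u_+Ue^{\Lambda(y)}/2$, and $U\geq e^\ell/2$.

\medskip\noindent\textbf{Step 4: The threshold moves.} At the state $\theta_0$, the variable $\xi$ is distributed like $\epsilon$. So $U$ is uniform, and $\ell$ has the standard logistic distribution. Choose $r\in(0,1]$ such that shifting $\epsilon$ by at most $r$ changes its law by at most $\frac\delta3\bar G(\frac12)$ in total variation. Eventually the events $\sigma_x|\epsilon|>\beta_1$ and $|\eta|>1$ also have probability at most $\frac\delta3\bar G(\frac12)$ each. For the latter, note that $2\bar G(1)\leq2e^{-\psi(1/2)}\bar G(\frac12)$.

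Now fix a state in $[\theta_0,\theta_0+r\sigma_x]$. It is polarized by (a). By Step 3 and the symmetries of $\Lambda$ and $\eta$,
\[
p_j\geq E\,Q_{b_j}(S(\ell))-\delta Q_{b_j}(0),\qquad q_j\leq E\,Q_{1-b_j}(-S(\ell))+\delta Q_{1-b_j}(0),
\]
where $\ell$ is standard logistic. Lemma \ref{noise}.3 and $\frac34\cdot\frac98<1$ give
\[
E\big[Q_b(-S(\ell))\one\{|\ell|>T\}\big]\leq\delta_TQ_b(0),
\]
where the constant $\delta_T$ depends only on $T$, $C$ and $u_+$, and tends to zero as $T\to\infty$. Put $I^\pm_b=E[Q_b(\ell\pm\gamma)\one\{|\ell|\leq T\}]$. Since $\ell$ is symmetric,
\begin{equation}\label{pq}
p_j\geq I^+_{b_j}-\delta Q_{b_j}(0),\qquad q_j\leq I^-_{1-b_j}+(\delta_T+\delta)Q_{1-b_j}(0).
\end{equation}

We claim that there are a closed interval $J\subset(0,\frac12)$ of length $|J|>0$ and a constant $\nu_0>0$ such that, eventually, all $p_j$ are positive and
\begin{equation}\label{goal}
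\frac{q_{n-j}}{p_j}\leq e^{\nu_0}\quad\text{for all }j,\qquad\frac{q_{n-j}}{p_j}\leq e^{-4\nu_0/|J|}\quad\text{for }j/n\in J.
\end{equation}

\emph{Symmetric case.} Here $1-b_{n-j}=b_j$ and $\gamma>0$. We have $I_b^+\geq P(0\leq\ell\leq T)Q_b(0)\geq Q_b(0)/4$. Moreover, $I_b^-\leq I_b^+$ for all $b$, and $I_b^-\leq e^{-\nu}I_b^+$ for $b\leq\frac14$ by Lemma \ref{noise}.4. So \eqref{pq} gives
\[
\frac{q_{n-j}}{p_j}\leq\frac{e^{-\nu\one\{b_j\leq1/4\}}+4(\delta_T+\delta)}{1-4\delta}.
\]
Take $J=[\frac12m^{-1}(\frac14),m^{-1}(\frac14)]$ and $\nu_0=\nu|J|/8$. Since $\nu$ does not depend on $T$, \eqref{goal} holds for $T$ large and $\delta$ small.

\emph{Asymmetric case.} We have $I_b^+\geq P(|\gamma|\leq\ell\leq|\gamma|+1)Q_b(0)$. By Lemma \ref{noise}.3, $I_b^-$ is at most a constant times $Q_b(0)$. For small $\delta$, \eqref{pq} thus gives a constant $C'>1$ with
\[
\frac{q_{n-j}}{p_j}\leq C'\,\frac{\bar G(b_{n-j}-\frac12)}{\bar G(\frac12-b_j)}\leq C' ,
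\]
where the last inequality uses $b_j+b_{n-j}\geq1$. Take $\nu_0=\log C'$. By continuity there are $\Delta>0$ and an interval $J\subset(0,\frac12)$ on which $m(a)+m(1-a)\geq1+\Delta$. For $j/n\in J$ we also have $b_{n-j}\geq b_j$, and therefore
\[
b_{n-j}-\tfrac12\geq\max\{\tfrac12-b_j,0\}+\Delta/2 .
\]
By Lemma \ref{noise}.2, $q_{n-j}/p_j\leq C'e^{-\psi(\Delta/2)}$ for these $j$. This tends to zero as $\sigma\to0$, which proves \eqref{goal}.

To conclude, let $b_k\leq\lambda^{-2}$. For small $\sigma$, the share $k/n$ lies below $J$. The product in \eqref{pairing} then contains all indices with $j/n\in J$, and for large $n$ there are at least $|J|n/2$ of them. By \eqref{goal},
\[
\mu(k)\leq e^{\nu_0n-2\nu_0n}\mu(n-k)=e^{-\nu_0n}\mu(n-k).
\]
Summing over these $k$ gives $H_0\leq e^{-\nu_0n}\leq\delta$. So the state is high. \hfill$\Box$

\section{Proof of Proposition \ref{limit}}\label{appB}

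We use the notation of Section \ref{tipping}. Apply Stirling's formula and a Riemann sum to \eqref{mu}. Uniformly in $k$, and for $w$ in compact sets,
\[
\frac1n\log\frac{\mu^w(k)}{\mu^w(0)}=V_w(k/n)+o(1),
\]
where
\[
V_w(a)=-a\log a-(1-a)\log(1-a)+\int_0^a\logit G(b-w)\,db .
\]
So if $w_n\to w$ and $V_w$ has a unique maximizer, then $A_{-i}$ converges to it in probability under $\mu^{w_n}$.

The derivative $V_w'(a)$ has the sign of $G(a-w)-a$. Maximizers are thus interior and of the form $a=G(r)$, where $r=a-w$ solves $G(r)-r=w$. The function $V_{1/2}$ is symmetric around $\frac12$, and its maximizers are $\frac12\pm r_0$. For $w<\frac12$, the difference $V_w-V_{1/2}$ is strictly increasing. So every maximizer of $V_w$ is at least $\frac12+r_0$, and hence $r>r_0$.

On $(r_0,\infty)$ we have $g<1$, so $G(r)-r$ decreases strictly from $\frac12$ to $-\infty$. The maximizer is therefore unique. The case $w>\frac12$ is symmetric. For $w\neq\frac12$, write $r(w)$ for the unique solution of $G(r)-r=w$ with $|r|>r_0$. It is strictly decreasing in $w$.

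The integrand in \eqref{Pi} is bounded by the integrable function $\max_{0\leq b\leq1}g(b-w)$. By dominated convergence and the substitution $w=G(r)-r$, the measures $\Pi_n$ converge weakly to
\[
g(r)\,(1-g(r))\,\one\{|r|>r_0\}\,dr .
\]
The map $a=G(r)$ carries this measure to $\omega(a)\,da$. If $c\neq\frac12$, the relevant quantile of the limit is unique, so \eqref{indiff} gives $-z^*\to r^*$. If $c=\frac12$, the identity $\mu^{1-w}(n-k)=\mu^w(k)$ shows that $\Pi_n$ is symmetric, so $z^*=0=r^*$ for all $n$.

At the fundamental $\theta$ we thus have $w_n=\theta+z^*\to\theta-r^*$. This proves part 2.

For part 1, recall that $A_{-i}>\theta$ if and only if $A_{-i}-w_n>-z^*$. For $\theta\neq\frac12+r^*$, the two sides converge to $r(\theta-r^*)$ and $r^*$. The first limit is the larger one if $\theta-r^*<G(r^*)-r^*$, that is, if $\theta<\theta^*$. It is the smaller one if $\theta>\theta^*$. The remaining state $\frac12+r^*$ is covered by monotonicity. Indeed, $\mu^w(k+1)/\mu^w(k)$ decreases in $w$, so $P(A_{-i}>\theta\mid\theta)$ is nonincreasing in $\theta$.

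For part 3, let $c<\frac12$; the other case is symmetric. Normalize $\omega$ to a probability density on $(\frac12,1)$. Then $\theta^*$ is the point with upper tail probability $2c$. We have $g(G^{-1}(a))=I(a)/\sigma_z$, where $I$ is bounded, does not depend on $\sigma_z$, and decreases on $(\frac12,1)$.

Lowering the noise from $\sigma_z$ to $\sigma_z'$ weakly raises $r_0$. On the support of the old density, the ratio of the new density to the old one is zero up to the new value of $\frac12+r_0$. Beyond that point it is proportional to $(1-I(a)/\sigma_z')/(1-I(a)/\sigma_z)$, which increases in $a$. The new density thus dominates the old one in the likelihood ratio order, and $\theta^*$ weakly rises.

As $\sigma_z\to\infty$, $\omega\to1$ uniformly, so $\theta^*\to1-c$. As $\sigma_z\to0$, $r_0\to\frac12$, and $\theta^*>\frac12+r_0$ gives $\theta^*\to1$. \hfill$\Box$

\section*{References}
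\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angeletos, G.-M. and Werning, I. (2006). Crises and prices: Information aggregation, multiplicity, and volatility. \emph{American Economic Review}, 96:1720--1736.

Bergin, J. and Lipman, B. (1996). Evolution with state-dependent mutations. \emph{Econometrica}, 64:943--956.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{Journal of the Royal Statistical Society B}, 36:192--236.

Blume, L. (1993). The statistical mechanics of strategic interaction. \emph{Games and Economic Behavior}, 5:387--424.

Blume, L. and Durlauf, S. (2003). Equilibrium concepts for social interaction models. \emph{International Game Theory Review}, 5:193--209.

Carlsson, H. and van Damme, E. (1993a). Global games and equilibrium selection. \emph{Econometrica}, 61:989--1018.

Carlsson, H. and van Damme, E. (1993b). Equilibrium selection in stag hunt games. In Binmore, K., Kirman, A. and Tani, P., editors, \emph{Frontiers of Game Theory}. MIT Press.

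F\"ollmer, H. (1974). Random economies with many interacting agents. \emph{Journal of Mathematical Economics}, 1:51--62.

Frankel, D., Morris, S. and Pauzner, A. (2003). Equilibrium selection in global games with strategic complementarities. \emph{Journal of Economic Theory}, 108:1--44.

Frankel, D. and Pauzner, A. (2000). Resolving indeterminacy in dynamic settings: The role of shocks. \emph{Quarterly Journal of Economics}, 115:285--304.

Grafenhofer, D. and Kuhle, W. (2019). Observing actions in Bayesian games. arXiv:1904.10744.

Grafenhofer, D. and Kuhle, W. (2021). Observing actions in global games. arXiv:2111.10554.

G\"uth, W. (1992). Equilibrium selection by unilateral deviation stability. In Selten, R., editor, \emph{Rational Interaction}. Springer.

Harsanyi, J. and Selten, R. (1988). \emph{A General Theory of Equilibrium Selection in Games}. MIT Press.

Kandori, M., Mailath, G. and Rob, R. (1993). Learning, mutation, and long run equilibria in games. \emph{Econometrica}, 61:29--56.

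Kim, Y. (1996). Equilibrium selection in $n$-person coordination games. \emph{Games and Economic Behavior}, 15:203--227.

Kuhle, W. (2026). Equilibrium selection in coordination games with planned actions and scouting. arXiv:2609.17608.

Maruta, T. and Okada, A. (2007). Multiplicity and sensitivity of stochastically stable equilibria in coordination games. Discussion Paper 2007-6, Hitotsubashi University.

Minelli, E. and Polemarchakis, H. (2003). Information at equilibrium. \emph{Economic Theory}, 21:573--584.

Morris, S. and Shin, H. S. (1998). Unique equilibrium in a model of self-fulfilling currency attacks. \emph{American Economic Review}, 88:587--597.

Morris, S. and Shin, H. S. (2003). Global games: Theory and applications. In Dewatripont, M., Hansen, L. and Turnovsky, S., editors, \emph{Advances in Economics and Econometrics}. Cambridge University Press.

Rubinstein, A. and Wolinsky, A. (1994). Rationalizable conjectural equilibrium: Between Nash and rationalizability. \emph{Games and Economic Behavior}, 6:299--311.

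Sandholm, W. (2010). Orders of limits for stationary distributions, stochastic dominance, and stochastic stability. \emph{Theoretical Economics}, 5:1--26.

Young, H. P. (1993). The evolution of conventions. \emph{Econometrica}, 61:57--84.

\endgroup
\end{document}
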